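# From an Individual to a Population by Counting Crossings: A Short Proof of the He–Yao Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—He and Yao showed that a population can reduce the mean first hitting time of an evolutionary algorithm (EA) from exponential to polynomial. Their main example is a deceptive function on $n$ bits, optimized with one-bit mutation. A $(1+1)$ EA that keeps the better individual with a fixed probability $p\in(0,1)$ needs exponentially many generations on average, whereas an $(N+N)$ EA, $N\ge2$, that keeps a best and a worst individual needs $O(n\log n)$. This paper proves that theorem, including its exact formulas, from one observation: steps between two neighboring distances from the optimum alternate in direction. Taking expectations gives both the formula for the individual and the bound for the population. The proof uses no auxiliary Markov chain, first-step equations, or drift theorem. The same count also proves He and Yao's second example.**

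***Index Terms*—Crossings, evolutionary algorithms, first hitting time, population, time complexity.**

## I. Introduction

Maintaining a population makes each generation of an EA more expensive, so it is natural to ask what is gained in return. He and Yao [1] gave one of the first rigorous answers. Their main theorem [1, Prop. 1] exhibits a $(1+1)$ EA and an $(N+N)$ EA with the same mutation operator whose mean first hitting times on the same function are exponential and polynomial, respectively. For each algorithm they introduce an auxiliary Markov chain and solve two linear systems, one for the hitting probabilities and one for the mean times. They then compare the population with its auxiliary chain.

Standard tools already shorten this proof. The shortest route we know treats the two algorithms separately. For the individual, one derives and unrolls the first-step recurrence for the passage times of a birth-and-death chain, as in [2]–[4]. For the population, one applies the fitness-level method [5], [6] to the distance from the optimum. The first tool needs the distance to be a Markov chain, and the second needs it to be monotone. In He and Yao's second example [1, Prop. 2], the population's distance need have neither property. The closest general result is due to Kötzing and Krejca [7] (see also [8, Sec. 5.6]), who use drift analysis to obtain bounds of the birth-and-death form from estimates of the transition probabilities.

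In this paper, a single count along the run replaces these tools. Its ingredients are not new. Formula (1) below is the classical birth-and-death formula, and its use as a bound is in [7]. Counting the crossings of a random walk goes back at least to Harris [9] and Dwass [10]. Writing a hitting time as a sum of numbers of visits is also standard [11], and Doerr and Kötzing [6] suggested it as a way of extending fitness levels to non-elitist algorithms. Our contribution is to apply the crossing count *as an inequality to the EA itself*. It then needs neither the Markov property nor monotonicity, and it proves along the way that the hitting time is finite.

Section II defines the algorithms and proves the counting lemma. Section III answers three questions from [1].

1) Why does the population turn exponential time into polynomial time on the deceptive function?
2) Why does the same happen on a function that penalizes an odd number of ones?
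3) How does the population change the first hitting probability?

The main theorem is the answer to the first question, and its whole proof consists of Sections II-C and III-B1. Section IV concludes the paper.

## II. Evolutionary Algorithms, First Hitting Time, and Crossings

### A. Evolutionary Algorithms

We maximize functions on $\{0,1\}^n$, $n\ge2$, whose only optimum is $(0\cdots0)$. The *level* $|x|$ of an individual $x$ is its number of ones. At generation $t$, every member of the population $X_t$ produces one child as follows.

**Mutation I:** Flip one bit, chosen uniformly at random.

The $N$ parents and $N$ children form the *combined population*. A fixed, possibly randomized, selection rule chooses the $N$ members of $X_{t+1}$ from it. There is no recombination. Operators are numbered as in [1].

### B. First Hitting Time

Fix the initial population. The *distance* at generation $t$ and the *first hitting time* are
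$$d_t=\min\{|x|:x\in X_t\},\qquad T=\min\{t\ge0:d_t=0\},$$
with $T=\infty$ if the optimum is never reached.

*Definition 1:* For $1\le k\le d_0$, *stage $k$* consists of the generations $t$ with $\min\{d_0,\dots,d_t\}=k$. Its length is $L_k$, so that
$$T=L_1+\cdots+L_{d_0}.$$

*Definition 2:* Let $m_k$ be the largest value of $\mathbb E[T]$ over initial populations at distance $k$. In particular, $m_0=0$.

For the $(1+1)$ EAs below, all starting points at level $k$ give the same value. He and Yao work with $\mathbb E[T;T<\infty]$, which equals $\mathbb E[T]$ whenever the latter is finite.

### C. A Counting Lemma for the First Hitting Time

*Lemma 1:* Suppose that, before time $T$, the distance changes by at most one per generation. Suppose also that, given any history with $t<T$ and $d_t=l$, it falls with probability at least $a_l>0$ and rises with probability at most $b_l$. Then, for $1\le k\le d_0$,
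$$\mathbb E[L_k]\le\Delta_k:=\sum_{l=k}^{n}\frac1{a_l}\prod_{i=k}^{l-1}\frac{b_i}{a_i}.\tag{1}$$
Equality holds if the probabilities are always exactly $a_l$ and $b_l$.

*Proof:* Let $v_l$ be the expected number of generations of stage $k$ spent at distance $l$. Whether $t$ is such a generation is determined by the history up to $t$. Summing over $t$, the expected number of steps $l\to l-1$ made in this stage is therefore at least $a_lv_l$, and that of steps $l\to l+1$ is at most $b_lv_l$.

The stage starts at distance $k$ and is ended by the step $k\to k-1$, so it contains at most one such step. For $l>k$, its steps $l-1\to l$ and $l\to l-1$ alternate, beginning with the upward one. Hence
$$a_kv_k\le1,\qquad a_lv_l\le b_{l-1}v_{l-1}\quad(k<l\le n).\tag{2}$$
By induction on $l$, each $v_l$ is at most the term with index $l$ in (1). Summing gives $\mathbb E[L_k]\le\Delta_k$.

In particular $\mathbb E[T]<\infty$, so almost surely every stage is entered and completed. Stage $k$ then contains exactly one step $k\to k-1$, and each of its upward steps is matched by a downward one. If the probabilities are exact, (2) and hence (1) hold with equality. □

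## III. The Individual and the Population Compared

### A. Objective Functions

The deceptive function [1, eq. (8)] is
$$c(x)=\begin{cases}n+1,&|x|=0,\\ |x|,&|x|\ge1.\end{cases}\tag{3}$$
The second function [1, eq. (11)] is
$$c'(x)=\begin{cases}n+1-|x|/n,&|x|\text{ even},\\ n-1-|x|/n,&|x|\text{ odd}.\end{cases}\tag{4}$$
Under (4), every even level is better than every odd level. Among levels of the same parity, lower is better.

### B. Effect of a Population on Time Complexity

#### 1) The Main Example

The $(1+1)$ EA and the $(N+N)$ EA, $N\ge2$, use the following rules, respectively.

**Selection I:** Of parent and child, keep the better with probability $p$ and the worse with probability $q=1-p$.

**Selection II:** Keep a best and a worst member of the combined population, and fill the other places from it by any rule. (The positive survival probabilities assigned in [1] are not needed.)

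*Theorem 1 ([1, Prop. 1]):* For function (3) and Mutation I, the following hold.

1) For the $(1+1)$ EA with Selection I and $0<p<1$, put $r=p/q$. Then
$$m_1=\frac np+\sum_{l=2}^n\frac{n\,r^{l-2}}{ql}\prod_{i=1}^{l-1}\frac{n-i}{i}=\frac q{p^2}\left(q^{-n}-1\right),\tag{5}$$
$$m_k=m_{k-1}+\sum_{l=k}^n\frac{n\,r^{l-k}}{ql}\prod_{i=k}^{l-1}\frac{n-i}{i}\qquad(2\le k\le n).\tag{6}$$
Thus, for fixed $p\in(0,1)$, all of $m_1,\dots,m_n$ are exponentially large in $n$.

   If $p=1$, then $\mathbb P(T<\infty)$ and $\mathbb E[T;T<\infty]$ both equal $1/n$ from level $1$, and $T=\infty$ almost surely from every higher level.

2) For the $(N+N)$ EA with Selection II and any $N\ge2$,
$$m_k\le\sum_{i=1}^k\frac ni\le n(1+\ln n)\qquad(1\le k\le n).$$
Thus $Nm_k$ is polynomial in $n$ whenever $N$ is.

*Proof—Part (1):* A parent at level $l$ has its child at level $l-1$ with probability $l/n$, and at level $l+1$ otherwise. A higher child is always better than its parent, and a lower child is better only when $l=1$. For $0<p<1$, Lemma 1 therefore applies with the exact probabilities
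$$a_1=\frac pn,\qquad a_l=\frac{lq}n\quad(l\ge2),\qquad b_l=\frac{(n-l)p}n.$$
It gives $m_k=m_{k-1}+\Delta_k$, and the $\Delta_k$ are, term by term, the sums in (5) and (6). Since
$$\frac nl\prod_{i=1}^{l-1}\frac{n-i}i=\binom nl\tag{7}$$
and $1+r=1/q$, the binomial theorem gives
$$m_k\ge m_1=\frac q{p^2}\sum_{l=1}^n\binom nl r^l=\frac q{p^2}\left(q^{-n}-1\right).$$

If $p=1$, the EA never moves down from a level $l\ge2$. From level $1$, its first step leads to the optimum with probability $1/n$ and to level $2$ otherwise.

*Part (2):* A member of lowest level in the combined population always survives: the lowest level is the best one present if it is $0$, and the worst one present otherwise. So the distance never rises, and it falls by at most one. It falls from $l$ whenever a given parent at level $l$ flips one of its ones. Lemma 1 with $a_l=l/n$ and $b_l=0$ gives $\mathbb E[L_i]\le n/i$, and summing over the stages completes the proof. □

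The expressions printed in [1] are (5) and (6) with the summation index shifted by $l=j+2$ and $l=j+k+1$, respectively, and with the first term of (6) written separately. At $p=0$ those expressions divide by zero, and the optimum is never accepted. The proof also explains each summand: it is the mean time spent at level $l$ during stage $k$.

#### 2) The Second Example

For function (4), the $(N+N)$ EA uses another rule.

**Selection III:** Keep a best member of the combined population. Given the combined population, every member survives with probability at least $s>0$. (In [1], $s$ is the least of the assigned survival probabilities.)

*Theorem 2 ([1, Prop. 2]):* For function (4), Mutation I, and $1\le k\le n$, the following hold.

1) For the $(1+1)$ EA with Selection I and $0<p<1$, put $\theta(l)=p$ for odd $l$ and $\theta(l)=q$ for even $l$. Then
$$m_k=m_{k-1}+\sum_{l=k}^n\frac n{l\,\theta(l)}\prod_{i=k}^{l-1}\frac{n-i}i\ \ge\ \frac{2^{n-1}}p+\frac{2^{n-1}-1}q.$$

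2) For the $(N+N)$ EA with Selection III and $N\ge2$,
$$m_k\le m_{k-1}+\begin{cases}\dfrac n{ks},&k\text{ even},\\[2ex]\dfrac nk+\dfrac{n(n-k)}{k(k+1)s},&k\text{ odd}.\end{cases}\tag{8}$$
Thus $m_k\le n^2/s$, and $Nm_k$ is polynomial in $n$ whenever $N$ and $1/s$ are.

*Proof—Part (1):* The child is better exactly when the parent's level is odd. Lemma 1 with the exact probabilities $a_l=l\theta(l)/n$ and $b_l=(n-l)\theta(l)/n$ gives the equality. By (7), $m_k\ge m_1=\sum_{l=1}^n\binom nl/\theta(l)$, which is the stated lower bound.

*Part (2):* The distance cannot fall by more than one. If the combined population has a member of even level, then one of lowest even level survives, because it is best. Let $d_t=l$, and fix a parent at level $l$.

If $l$ is even, the presence of this parent prevents the distance from rising. Its child is at level $l-1$ and survives with probability at least $ls/n$. We may take $a_l=ls/n$ and $b_l=0$.

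If $l$ is odd, the child has even level $l\pm1$, and $d_{t+1}$ is at most that level. We may take $a_l=l/n$ and $b_l=(n-l)/n$.

A product in (1) vanishes once it includes an even index, so $\Delta_k$ is the increment in (8). A run from distance $k$ completes stage $k$ in mean time at most $\Delta_k$ and then continues from a population at distance $k-1$. This proves (8). In both cases $\Delta_k\le\frac{n(n+1)}{s\,k(k+1)}$, and these bounds sum to $n^2/s$ over $1\le k\le n$. □

### C. Effect of a Population on the First Hitting Probability

The case $p=1$ of Theorem 1 already shows a population raising the first hitting probability from at most $1/n$ to $1$. For completeness, we give a direct argument for the wider family treated in [1, Prop. 4].

*Proposition 1:* Let $\lambda n\in\{1,\dots,n\}$. Suppose that the objective depends only on the level, has its only maximum at level $0$, strictly decreases up to level $\lambda n$, and strictly increases from there on. With Mutation I, the following hold.

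1) The $(1+1)$ EA with Selection I and $p=1$ reaches the optimum with probability $1$, $\lambda$, or $0$, according as it starts below, at, or above level $\lambda n$. Hence $N\ge1$ independent runs from uniformly random points all fail with probability
$$\left(1-2^{-n}\lambda\binom n{\lambda n}-2^{-n}\sum_{k=0}^{\lambda n-1}\binom nk\right)^N.$$

2) The $(N+N)$ EA with Selection III reaches the optimum almost surely from every initial population.

*Proof—Part (1):* Below level $\lambda n$, the EA never moves up, and it moves down with probability at least $1/n$ until it reaches $0$. Above that level it never moves down. At that level it accepts its first child, which is lower with probability $\lambda$.

*Part (2):* Any nonoptimal individual has a surviving child one level lower with probability at least $s/n$. Following one line of descent, every population reaches the optimum within $n$ generations with probability at least $(s/n)^n$. Hence $\mathbb P(T>jn)\le(1-(s/n)^n)^j\to0$ as $j\to\infty$. □

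## IV. Conclusion

Both halves of He and Yao's separation follow from the two inequalities in (2). For the individual they are equalities and give the exact exponential time. For the population they give the polynomial bound directly.

Compared with the first-step recurrence, the proof of Theorem 1 needs no restart at a hitting time and no prior argument that the means are finite. It also needs no separate fitness-level theorem, since the bound required is the case $b_l=0$ of the same count. Compared with a drift proof, it needs no potential function to be chosen and verified, and no theorem converting drift into time. It rests only on conditioning on one generation and on linearity of expectation.

The count is limited to runs whose distance changes by at most one per generation. We have not treated the example in which a population is harmful or the speedup estimates [1, Props. 3 and 5–7], which are separate from the main theorem.
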